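# A Multiplier-Free Proof of Exact Penalization over Stiefel Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

Zohrizadeh, Kheirandishfard, Kamangar and Madani gave conditions under which a linearly penalized convex relaxation of an orthogonality-constrained problem has a unique solution that is feasible for the original problem. We give a short, self-contained proof that uses no Lagrange multipliers: a solution off the Stiefel manifold could be improved along one explicit curve. For the semidefinite relaxation, this proves their main theorem under a weaker hypothesis, and their theorem on infeasible initial points as stated. For their convex quadratic relaxation, we show that both theorems are false as printed. The same proof establishes them with an additional factor $2\sqrt n$, whose order cannot be improved.

## 1 Introduction

The subject of this paper is the problem

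$$\underset{P\in\mathbb R^{n\times m}}{\text{minimize}}\quad \bar f_0(P)+g_0(P)\tag{1a}$$

$$\text{subject to}\quad \bar f_k(P)\le 0,\qquad k\in\mathcal K\triangleq\{1,\dots,p\},\tag{1b}$$

$$P^\top P=I_m.\tag{1c}$$

Here $m\le n$, and $\bar f_k(P)\triangleq\langle M_k,PP^\top\rangle+\langle N_k,P\rangle+q_k$ with $M_k$ symmetric. The non-smooth term $g_0(P)\triangleq\sum_{i=1}^w|\langle A_i,P\rangle+b_i|$ is convex and has Lipschitz constant $L\triangleq\sum_i\|A_i\|_{\rm F}$.

The paper [Zohrizadeh *et al.*, 2019], referred to below as ZKKM, relaxes (1) to a convex problem and adds a linear penalty that favors an initial point. Its main result, Theorem 1, asserts that a regular feasible initial point and an explicit penalty weight yield a unique solution, which is feasible for (1) and no worse than the initial point. Its Theorem 2 treats infeasible initial points. The proofs pass to an epigraph form of the non-convex penalized problem and rest on three lemmas, which produce Karush–Kuhn–Tucker multipliers, bound them, and use them to certify optimality in the relaxation. The proofs of those lemmas are deferred to a longer manuscript. All our comparisons refer to the published conference version.

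The same route through multipliers is taken for general quadratic constraints in [Madani *et al.*, 2020; Madani *et al.*, 2022], under a linear independence condition. More recently, [Tang *et al.*, 2026] prove exactness of a different semidefinite lifting on the Stiefel manifold when the linear term dominates. They also use a dual certificate, and have neither inequality constraints nor a non-smooth term.

Our argument borrows three ideas. Proving exactness by perturbing a hypothetical inexact optimum is an established strategy; see, for example, [Wang and Kılınç-Karzan, 2019]. Our curve combines a rotation, as in [Edelman *et al.*, 1998], with the orthogonalization step of [Björck and Bowie, 1971], so its velocity has the form of the landing field of [Ablin and Peyré, 2022; Gao *et al.*, 2022]. Finally, our Lemma 1 is the comparison argument of [Madani *et al.*, 2022, Lemma 2], applied to the relaxation instead of the non-convex problem.

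### 1.1 Contributions

We work only with the relaxation. Its optimum lies near the initial point, and a point that near can be strictly improved unless it lies on the manifold. This removes the auxiliary non-convex problem, the epigraph variables, the existence and estimation of multipliers, and the dual certificate. What remains is one comparison of objective values and one derivative.

ZKKM state their theorems for two relaxations. For the semidefinite one, we prove both at full strength and lower the penalty threshold. For the quadratic one, the printed statements cannot be proved, as Section 4 shows. We prove corrected statements with the optimal order of dependence on $n$.

### 1.2 Notation

We write $\mathbb S_n$ for the symmetric $n\times n$ matrices, $\mathbb S_n^+$ for the positive semidefinite ones, and $\mathcal S_{n,m}$ for the set defined by (1c). The inner product is $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, and $\|\cdot\|_{\rm F}$ and $\|\cdot\|_2$ are the Frobenius and spectral norms. We often use $\|AB\|_{\rm F}\le\|A\|_2\|B\|_{\rm F}$. The feasible set of (1) is $\mathcal F$. A dot denotes a derivative at $t=0$.

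## 2 Problem Formulation

Let $X\in\mathbb S_n$ stand for $PP^\top$, and set

$$f_k(P,X)\triangleq\langle M_k,X\rangle+\langle N_k,P\rangle+q_k .$$

Call a pair $(P,X)$ *tight* if $P^\top P=I_m$ and $X=PP^\top$. Problem (1) amounts to minimizing $f_0+g_0$ over tight pairs with $f_k\le0$ for all $k\in\mathcal K$.

### 2.1 Convex Relaxation

Call $(P,X)$ *relaxed* if

$$I_m-P^\top P\in\mathcal C,\qquad X-PP^\top\in\mathcal D,\qquad \operatorname{tr}X=m.\tag{2}$$

There are two choices of cones, and we attach a constant $\theta$ to each.

**Semidefinite programming (SDP) relaxation.** Here $(\mathcal C,\mathcal D)=(\mathbb S_m^+,\mathbb S_n^+)$ and $\theta\triangleq1$. Members of these cones satisfy $\|H\|_{\rm F}\le\operatorname{tr}H$.

**Convex quadratic relaxation.** Here $(\mathcal C,\mathcal D)=(\mathcal V_m,\mathcal V_n)$ and $\theta\triangleq2\sqrt n$, where

$$\mathcal V_o\triangleq\{H\in\mathbb S_o \mid H_{ii}+H_{jj}\ge2|H_{ij}|\ \text{ for all } i,j\}.$$

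Members of these cones have $H_{ii}\ge0$ and $H_{ij}^2\le(H_{ii}^2+H_{jj}^2)/2$. Summing gives $\|H\|_{\rm F}\le\sqrt n\operatorname{tr}H$.

In both cases the cones are closed and convex, contain the positive semidefinite matrices, and satisfy

$$\|H\|_{\rm F}\le\theta\operatorname{tr}H\qquad\text{for }H\in\mathcal C\text{ or }H\in\mathcal D.\tag{3}$$

**Remark 1.** The relaxed pairs form a convex set, because $P^\top P$ and $PP^\top$ are convex functions of $P$ in the semidefinite order. The set is compact, because (2) and (3) give $\|P\|_{\rm F}^2\le m$ and $\|X-PP^\top\|_{\rm F}\le\theta m$.

## 3 Penalization

Fix $\mu>0$ and an initial point $Q\in\mathcal S_{n,m}$, denoted $\check P$ in ZKKM. The penalized relaxation is

$$\begin{aligned}\text{minimize}\quad&J(P,X)\triangleq f_0(P,X)+g_0(P)-\mu\langle P,Q\rangle\\ \text{subject to}\quad&(2)\ \text{ and }\ f_k(P,X)\le0,\quad k\in\mathcal K.\end{aligned}\tag{4}$$

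We say that (4) is *exact* if it has a unique optimal solution $(P^*,X^*)$ and this solution is tight. In that case $P^*\in\mathcal F$. The following quantities are those of ZKKM.

**Definition 1.** The feasibility distance and the singularity function are

$$d_{\mathcal F}(Q)\triangleq\inf_{C\in\mathcal F}\|C-Q\|_{\rm F},\qquad s(Q)\triangleq\max_{\substack{Q^\top D=0\\ \|D\|_{\rm F}\le1}}\ \min_{k\in\mathcal K}\ \{-\langle2M_kQ+N_k,D\rangle\}.$$

**Definition 2.** The sizes of the objective and of the constraints are measured by

$$\psi\triangleq2\|M_0\|_{\rm F}+\|N_0\|_{\rm F}+L,\qquad \kappa\triangleq4\max_{k\in\mathcal K}\|M_k\|_{\rm F}+\max_{k\in\mathcal K}\|N_k\|_{\rm F}.$$

When $s(Q)>0$, put $\sigma\triangleq s(Q)/\kappa$. By Cauchy–Schwarz, $0<\sigma\le1$. If $\mathcal K$ is empty, read $s(Q)=\infty$, $\kappa=0$ and $\sigma=1$.

**Theorem 1.** *Let $Q\in\mathcal F$ satisfy the Mangasarian–Fromovitz condition $s(Q)>0$. If*

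$$\mu>10\,\theta\psi/\sigma,\tag{5}$$

*then (4) is exact, and $\bar f_0(P^*)+g_0(P^*)\le\bar f_0(Q)+g_0(Q)$.*

*Proof.* Deferred to Section 5. □

**Remark 2.** With $\beta\triangleq\max_{\mathcal S_{n,m}}|\bar f_0+g_0|$, the hypothesis in ZKKM is

$$\mu>\max\{\beta^{-1}\psi^2,\ \beta(26\kappa)^2s(Q)^{-2},\ 144\beta\}.\tag{6}$$

Taking the geometric mean of the first term with each of the others gives

$$\mu>\psi\max\{26\kappa/s(Q),\,12\}\ge10\psi/\sigma .$$

Thus Theorem 1 contains their theorem for the SDP relaxation. For the quadratic relaxation, it suffices to multiply the right side of (6) by $2\sqrt n$.

The second theorem allows an infeasible initial point. For $\theta=1$ it is precisely Theorem 2 of ZKKM.

**Theorem 2.** *Let $Q\in\mathcal S_{n,m}$ and $d\triangleq\theta\,d_{\mathcal F}(Q)$. If*

$$d<1\qquad\text{and}\qquad s(Q)>\kappa d\,[1+(1-d)^{-1}],\tag{7}$$

*then (4) is exact for all sufficiently large $\mu$.*

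*Proof.* Deferred to Section 5. □

## 4 Counterexamples

This section shows that the quadratic relaxation requires a factor of order $\sqrt n$ in both theorems. It is not used in the proofs.

Let $m=1$ and $n=\ell^2+1$ for a positive integer $\ell$. Let $Q=e_1$ be the first standard basis vector, and set

$$u\triangleq\ell^{-1}(0,1,\dots,1)^\top,\qquad M\triangleq e_1u^\top+ue_1^\top,\qquad Y\triangleq e_1e_1^\top-\tfrac{\ell}{2}M.$$

Then $u$ is a unit vector and $\|M\|_{\rm F}=\sqrt2$. The only nonzero entries of $Y$ are $Y_{11}=1$ and $Y_{1j}=Y_{j1}=-1/2$ for $j>1$. Hence $Y\in\mathcal V_n$, the pair $(0,Y)$ is relaxed, and $\langle M,Y\rangle=-\ell$.

### 4.1 Example I: Feasible Initial Point

Take $\bar f_0(P)=P^\top MP$, $g_0=0$, and the single constraint $u^\top P-1\le0$. Then $Q$ is feasible, $\beta=\kappa=s(Q)=1$ and $\psi=2\sqrt2$. So (6) reads $\mu>676$ for every $\ell$.

Every tight pair has $J\ge-1-\mu$, whereas $(0,Y)$ is feasible for (4) and has $J=-\ell$. Therefore no optimal solution is tight when $\mu<\ell-1$. The choice $\mu=677$, $\ell=679$ contradicts Theorem 1 of ZKKM for the quadratic relaxation, and any valid threshold for this family is at least $\sqrt{n-1}-1$.

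The cause is that $M$ has bounded Frobenius norm but an absolute row sum equal to $\ell$. The later analysis in [Madani *et al.*, 2022] does use matrix 1-norms for this type of relaxation.

### 4.2 Example II: Infeasible Initial Point

Take a zero objective and the single constraint $P^\top MP+q\le0$, where $q=9/\ell$ and $\ell\ge90$. Then $s(Q)=2$ and $\kappa=4\sqrt2$. Every $P\in\mathcal F$ has $|u^\top P|\ge q/2$, and $e_1\cos q-u\sin q\in\mathcal F$. Hence

$$q/2\le d_{\mathcal F}(Q)\le q\le1/10,$$

so the hypothesis of ZKKM, which is (7) with $d=d_{\mathcal F}(Q)$, holds.

Every tight feasible pair has $J\ge-\mu(1-q^2/8)$. With $\lambda=q/\ell=q^2/9$, the pair $(1-\lambda)(Q,QQ^\top)+\lambda(0,Y)$ is feasible for (4) and has the smaller value $J=-\mu(1-q^2/9)$. So (4) is not exact for any $\mu>0$, although $d_{\mathcal F}(Q)\le9/\sqrt{n-1}$.

## 5 Proofs

Under the hypotheses of either theorem, $s(Q)>0$ and $\mathcal F\ne\emptyset$. By Remark 1, problem (4) then has an optimal solution. For a relaxed pair $(P,X)$, write

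$$G\triangleq I_m-P^\top P,\qquad E\triangleq X-PP^\top,\qquad \Delta\triangleq P-Q,$$

and define $\delta,\rho\ge0$ by

$$\delta\triangleq\operatorname{tr}G=\operatorname{tr}E,\qquad \rho^2\triangleq\|\Delta\|_{\rm F}^2+\delta=2\,(m-\langle P,Q\rangle).$$

By (3), the pair is tight if and only if $\delta=0$. We use the scaled quantities

$$r\triangleq\theta\rho,\qquad d\triangleq\theta\,d_{\mathcal F}(Q),\qquad\varepsilon\triangleq\theta\psi/\mu .$$

The first lemma places the optimal solutions near $Q$.

**Lemma 1.** *Every optimal solution of (4) satisfies $r-d\le\varepsilon(2+r+d)$.*

*Proof.* For any relaxed pair,

$$X-QQ^\top=\Delta Q^\top+Q\Delta^\top+(\Delta\Delta^\top+E).$$

The term in parentheses lies in $\mathcal D$ and has trace $\rho^2$, so $\|X-QQ^\top\|_{\rm F}\le2\rho+\theta\rho^2$. Consequently,

$$\big|J(P,X)-J(Q,QQ^\top)-\tfrac12\mu\rho^2\big|\le\psi\rho+\tfrac12\theta\psi\rho^2.$$

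Apply this to an optimal solution and to $(C,CC^\top)$, where $C\in\mathcal F$ is nearest to $Q$. The latter pair is feasible for (4) and has $\rho=d_{\mathcal F}(Q)$. Comparing the two values and multiplying by $2\theta^2/\mu$ gives

$$r^2-d^2\le\varepsilon(2r+r^2+2d+d^2)\le\varepsilon(r+d)(2+r+d).$$

Divide by $r+d$; the claim is trivial if $r+d=0$. □

The second lemma shows that an optimal solution near $Q$ lies on the manifold. Otherwise we push $P$ toward the manifold, which lowers the penalty term, while rotating it to preserve the inequality constraints.

**Lemma 2.** *An optimal solution of (4) is tight if*

$$r<1\qquad\text{and}\qquad r+\frac{r+3\varepsilon}{1-r}<\sigma.\tag{8}$$

*Proof.* Suppose that $\delta>0$. By (8), we can choose $a>0$ with

$$\theta a(1-r)>r+3\varepsilon\qquad\text{and}\qquad\eta\triangleq r+\theta a<\sigma.\tag{9}$$

Let $D$ attain the maximum defining $s(Q)$, with $D=0$ if $\mathcal K$ is empty. The matrix $K\triangleq DQ^\top-QD^\top$ is skew-symmetric and satisfies $KQ=D$. Also $\|K\|_2\le1$, because $Q^\top D=0$ gives

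$$\|Kx\|^2=\|DQ^\top x\|^2+\|D^\top x\|^2\le\|Q^\top x\|^2+\|(I_n-QQ^\top)x\|^2=\|x\|^2.$$

With $b\triangleq a/\delta$, define a curve starting at $(P,X)$ by

$$P_t\triangleq e^{tK}P\,(I_m+tbG),\qquad \delta_t\triangleq m-\|P_t\|_{\rm F}^2,\qquad X_t\triangleq P_tP_t^\top+\frac{\delta_t}{\delta}E.\tag{10}$$

*The curve stays relaxed.* Since $e^{tK}$ is orthogonal,

$$I_m-P_t^\top P_t=(1-2tb)\,G+tb\,G\,(2I_m-tbP^\top P)\,G.\tag{11}$$

For small $t>0$ the last term is positive semidefinite, so the sum lies in $\mathcal C$ and its trace $\delta_t$ is nonnegative. Hence $X_t-P_tP_t^\top\in\mathcal D$, and $\operatorname{tr}X_t=m$ by construction.

*Its velocity is close to $D$.* Differentiating (10) gives $\dot P=D+U$ and $\dot X=DQ^\top+QD^\top+V$, where

$$U=K\Delta+bPG,\qquad V=(D\Delta^\top+UP^\top)+(D\Delta^\top+UP^\top)^\top+\frac{\dot\delta}{\delta}E.$$

Taking traces in (11) gives $\dot\delta=-2b(\delta-\|G\|_{\rm F}^2)$. Since $\|G\|_{\rm F}^2\le\theta^2\delta^2\le r^2\delta\le\delta$, we have $|\dot\delta|\le2a$.

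Let $\omega\triangleq\max\{1,\|P\|_2\}$. For the SDP relaxation, $\omega=1$. For the quadratic one, $\delta\le\rho^2<1/(4n)$, so $\omega^2\le1+\sqrt n\,\delta\le2$. In both cases $\omega\le\theta$ and $\omega^2\|G\|_{\rm F}\le\theta\delta$. Therefore

$$\omega\|U\|_{\rm F}\le\theta\rho+\theta a=\eta,\qquad\|V\|_{\rm F}\le2(\rho+\eta)+2\theta a\le4\eta.\tag{12}$$

*The constraint functions decrease.* Along the curve,

$$\dot f_k=\langle2M_kQ+N_k,D\rangle+\langle M_k,V\rangle+\langle N_k,U\rangle.\tag{13}$$

For $k\in\mathcal K$, (12) and (9) give $\dot f_k\le-s(Q)+\kappa\eta<0$. Thus $(P_t,X_t)$ is feasible for (4) for small $t>0$.

*The objective decreases.* Since $\eta<1$, (12) and (13) give $\dot f_0\le6\|M_0\|_{\rm F}+2\|N_0\|_{\rm F}$ and $\|\dot P\|_{\rm F}\le2$. As $g_0$ is $L$-Lipschitz, $f_0+g_0$ increases by at most $3\psi t+o(t)$. On the other hand, $\dot P=KP+bPG$ and (9) give

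$$\langle\dot P,Q\rangle=-\langle D,\Delta\rangle+b\delta+b\langle Q^\top\Delta,G\rangle\ \ge\ -\rho+a(1-r)\ >\ 3\psi/\mu.$$

Hence $J(P_t,X_t)<J(P,X)$ for small $t>0$, which contradicts optimality. □

*Proof of Theorem 1.* Here $d=0$ and $\varepsilon<\sigma/10\le1/10$. By Lemma 1, every optimal solution has $r\le2\varepsilon/(1-\varepsilon)\le\frac52\varepsilon<\frac14$. Thus

$$r+\frac{r+3\varepsilon}{1-r}\le\frac52\varepsilon+\frac43\cdot\frac{11}2\varepsilon\le10\varepsilon<\sigma,$$

and Lemma 2 shows that every optimal solution is tight.

Since (4) is convex, the optimal matrices $P$ form a convex subset of the sphere $\|P\|_{\rm F}^2=m$. Such a set is a single point $P^*$, and tightness determines $X^*$. Finally, $J(P^*,X^*)\le J(Q,QQ^\top)$ rearranges to

$$\bar f_0(P^*)+g_0(P^*)+\tfrac12\mu\|P^*-Q\|_{\rm F}^2\le\bar f_0(Q)+g_0(Q).\qquad\square$$

*Proof of Theorem 2.* Hypothesis (7) says that $d<1$ and $d+d/(1-d)<\sigma$, which is (8) at $r=d$ and $\varepsilon=0$. For $\varepsilon<1$, Lemma 1 gives

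$$r\le\frac{d+\varepsilon(2+d)}{1-\varepsilon}$$

at every optimal solution. As $\mu\to\infty$, we have $\varepsilon\to0$ and this bound tends to $d$. The expression in (8) is continuous in $(r,\varepsilon)$ and increasing in $r\in[0,1)$. So for large $\mu$, every optimal solution satisfies (8) and is tight. Uniqueness follows as in Theorem 1. □

## 6 Conclusions

Exactness of the penalized relaxation follows from one comparison of objective values and one derivative along the curve (10). For the semidefinite relaxation, this gives both theorems of ZKKM, with a penalty threshold that is smaller and no longer involves the global quantity $\beta$. For the quadratic relaxation, the printed theorems fail in high dimension, and the same argument supplies a correction of the optimal order $\sqrt n$.
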